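# A bandwidth-uniform Bahadur–Kiefer law for the Nadaraya empiric-quantile processes

Claude

*Autonomous unpublished manuscript*

We study the Bahadur–Kiefer process of Nadaraya's smoothed distribution function and its inverse, for a centred, nonnegative, compactly supported kernel of bounded variation. Suppose the density is twice differentiable, satisfies conditions of Csörgő–Révész type and decays fast enough at the ends of its support, as the normal, logistic and Student densities do. We prove that the supremum of the process over $(0,1)$ is a.s. equivalent to an explicit functional of the smoothed empirical process. The relative error is $O(\log\log n/\log n)$, uniformly over bandwidths $0<\lambda\le n^{-1/4}\log n$. Exact laws of the iterated logarithm follow. For bandwidths of order $n^{-\alpha}$, $1/4\le\alpha<1/2$, power tails change the rate itself.

For densities that are bounded away from zero on their supporting interval and have a bounded derivative there, we determine the asymptotics for all bandwidths tending to zero. A boundary term appears. It shows that Ralescu's 1996 law requires a further restriction on the bandwidth, and we give the necessary and sufficient one.

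*Key words and phrases:* kernel distribution function estimator, Nadaraya quantile estimator, Bahadur–Kiefer law, uniformity in bandwidth, heavy tails, boundary effect.

## 1. Introduction

Let $X_1,X_2,\dots$ be i.i.d. with distribution function (d.f.) $F$, density $f$, quantile function $Q=F^{-1}$ and empirical d.f. $F_n$. Given a probability density $k$ with d.f. $G$ and a bandwidth $\lambda>0$, Nadaraya [15] estimated $F$ and $Q$ by

$$\hat F_{n,\lambda}(x)=\frac1n\sum_{i=1}^nG\Big(\frac{x-X_i}{\lambda}\Big),\qquad \hat F_{n,\lambda}^{-1}(t)=\inf\{x:\hat F_{n,\lambda}(x)\ge t\}.$$

Put $g=f\circ Q$ and $\hat Z_{n,\lambda}=\sqrt n(\hat F_{n,\lambda}-F)$. The error made in linearizing the quantile estimator is the empiric-quantile process

$$\hat R_{n,\lambda}(t)=\hat Z_{n,\lambda}(Q(t))+\sqrt n\,g(t)\big[\hat F_{n,\lambda}^{-1}(t)-Q(t)\big],\qquad 0<t<1.$$

We write $\|\cdot\|_J$ for the supremum norm over $J$, omitting $J$ when it is $(0,1)$. We also set

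$$w(t)=t(1-t),\qquad \theta_n=(2\log\log n)^{1/2},\qquad \gamma_n=(n^{-1/2}\theta_n\log n)^{-1/2}.$$

The unsmoothed theory goes back to Bahadur [2] and Kiefer [10]. Let $\alpha_n$ be the uniform empirical process, $u_n$ the uniform empirical quantile function, and $D_n(t)=\alpha_n(t)+\sqrt n(u_n(t)-t)$. Kiefer proved that $\limsup\gamma_n\|D_n\|=2^{-1/2}$ a.s. Deheuvels and Mason [7] proved the stronger ratio law

$$\|D_n\|\sim m_n:=n^{-1/4}(\log n)^{1/2}\|\alpha_n\|^{1/2}\quad\text{a.s.}\tag{1.1}$$

Csörgő and Révész [5] carried Kiefer's law over to densities that vanish in the tails.

For the smoothed process, Ralescu [16, Theorem 3.1] stated that

$$\limsup_{n\to\infty}\gamma_n\|\hat R_{n,\lambda_n}\|=2^{-1/2}\quad\text{a.s.}\tag{1.2}$$

He assumed that $f'$ is bounded, that $\inf g>0$, and a bandwidth condition which forces $\lambda_n=o(\theta_n/\sqrt n)$. These assumptions exclude every distribution with unbounded support. They also exclude the mean square optimal order $n^{-1/3}$ of the bandwidth [1].

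Other Bahadur representations for smoothed quantiles are given in [12] and [19]. Csörgő and Horváth [4] showed that smoothing can change the Bahadur–Kiefer asymptotics, and they characterized the possible limits for their smoothed quantile processes. The idea of a change of regime is therefore theirs. Fernandes, Guerre and Horta [8] worked in a regression model that contains Nadaraya's estimator. They bounded the remainder of the bias-centred estimator by $O_P((\log n/(n\lambda))^{1/2})$, uniformly over compact sets of quantile levels and over bandwidths $\lambda\gg(\log n/n)^{1/3}$. Exact strong laws that are uniform in the bandwidth are known for density estimators on compact sets [18].

We ask *what takes the place of (1.1) when the bandwidth varies freely and the supremum runs over all of $(0,1)$.* There are two answers, according to the behaviour of $f$ at the ends of its support.

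(1) Under Conditions 2.1, 3.1 and 3.2 below, Theorem 3.1 gives an a.s. ratio law with a rate of convergence. For twice differentiable densities it holds simultaneously for all $\lambda\le n^{-1/4}\log n$, so data-driven bandwidths are allowed. It yields (1.2) when $\lambda_n=o(\theta_n/\sqrt n)$, a strictly smaller constant at the threshold, and new normalizations beyond it. With $\lambda_n=n^{-1/3}$ the remainder has order $n^{-1/3}$ for the normal law but $n^{-5/18}$ for the Cauchy law, up to logarithms.

(2) Under Ralescu's own assumptions on $F$, Theorem 3.2 gives the a.s. asymptotics for all bandwidths tending to zero. It shows that (1.2) is not correct in the generality stated in [16], and it identifies exactly when (1.2) holds.

We know of no earlier ratio law for $\hat R_{n,\lambda}$ that is uniform in the bandwidth, nor of an earlier description of these tail and boundary effects. Like [17] and [16], we work through a Kiefer process. The geometric grid of bandwidths is a standard device, used for instance in [18].

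Section 2 treats the increments of the smoothed Gaussian process. Section 3 contains the two main theorems, and Section 4 derives explicit limit laws.

## 2. Extreme increments of the smoothed Wiener process

Throughout, $L=\log n$, and the kernel satisfies the following condition.

**Condition 2.1.** *The probability density $k$ vanishes outside $[-1,1]$, has bounded variation, and satisfies $\int uk(u)\,du=0$.*

The uniform, triangular, Epanechnikov and biweight kernels all qualify. We let $Y,Y'$ be independent with density $k$. Bounds on random quantities are understood to hold a.s. for all large $n$. The positive constants $c,C$ may change from line to line. They, and the constants in $O(\cdot)$, do not depend on $n$, on the location or on the bandwidth.

By the theorem of Komlós, Major and Tusnády [11], we may assume that $X_i=Q(U_i)$ with $U_i$ i.i.d. uniform, and that there is a Wiener sheet $W$ for which

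$$\|\alpha_n-B_n\|=O(n^{-1/2}L^2),\qquad B_n(t)=W_n(t)-tW_n(1),\quad W_n(t)=n^{-1/2}W(t,n).\tag{2.1}$$

Each $W_n$ is a standard Wiener process. Apply the Gaussian tail bound to pairs of points of $n^{-9}\mathbb Z$, the reflection principle between neighbouring points, and the Borel–Cantelli lemma. This gives

$$|W_n(s)-W_n(s')|+|B_n(s)-B_n(s')|\le C\sqrt{L|s-s'|}+n^{-4},\qquad s,s'\in[0,1].\tag{2.2}$$

For $h\ge0$ and $\delta\in\mathbb R$ put $\rho=h+|\delta|$. Let $\mu_{h,\delta}$ be the law of $\delta-hY$ minus the law of $-hY$. This signed measure has total mass zero and is carried by $[-\rho,\rho]$. Its total variation is at most $C|\delta|/\rho$, because $k$ has bounded variation. When $[t-\rho,t+\rho]\subset[0,1]$, define

$$\Delta_n(t,h,\delta)=\int W_n(t+v)\,\mu_{h,\delta}(dv)=\int\big[W_n(t+\delta-hu)-W_n(t-hu)\big]k(u)\,du.$$

Then

$$\Delta_n(t,h,\delta')-\Delta_n(t,h,\delta)=\Delta_n(t+\delta,h,\delta'-\delta).\tag{2.3}$$

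The covariance of two Wiener increments is the length of the overlap of their intervals. Hence $\Delta_n(t,h,\delta)$ is centred normal with variance

$$\sigma^2(h,\delta):=\mathbf E\big(|\delta|-h|Y-Y'|\big)^+=\int_0^{|\delta|}\mathbf P\{h|Y-Y'|\le u\}\,du.\tag{2.4}$$

The function $\sigma$ is continuous, increasing in $|\delta|$, and satisfies $\sigma(rh,r\delta)=\sqrt r\,\sigma(h,\delta)$. By (2.3) it is subadditive in $\delta$. The density of $Y-Y'$ is continuous and attains its maximum $\|k\|_2^2=\int k^2$ at $0$. Therefore

$$\sigma(h,\delta)\asymp\frac{|\delta|}{\sqrt\rho},\qquad \sigma^2(h,\delta)\le\min\Big\{|\delta|,\frac{\|k\|_2^2\delta^2}{h}\Big\},\qquad \sigma^2(h,\delta)\sim\frac{\|k\|_2^2\delta^2}{h}\ \text{ as }\frac\delta h\to0.\tag{2.5}$$

In particular,

$$c\eta\,\sigma(h,\delta)\le\sigma(h,\eta\delta)\le C\sqrt\eta\,\sigma(h,\delta),\qquad 0<\eta\le1.\tag{2.6}$$

The next result belongs to the family of increment theorems in [6, Chapter 1]. We need it uniformly in all three parameters and with an explicit error.

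**Theorem 2.1.** *Fix $p\ge1$ and put $A=2p+31$. Almost surely, for all large $n$, the following holds for every $(t,h,\delta)$ with $|\delta|\ge1/n$ and $\rho\le w(t)L^{-A}$. Write $\sigma=\sigma(h,\delta)$ and $\Lambda=\log(w(t)/\rho)$.*

(a) *$\Delta_n^2(t,h,\delta)\le\sigma^2(2\Lambda+A\log L)$.*

(b) *Each of the intervals $[t,t+w(t)L^{-p}]$ and $[t-w(t)L^{-p},t]$ contains a point $s$ with $\Delta_n^2(s,h,\delta)\ge\sigma^2(2\Lambda-A\log L)$.*

The proof rests on a continuity lemma.

**Lemma 2.1.** *Let $[t-\rho,t+\rho]\subset[0,1]$ and $\sigma=\sigma(h,\delta)$.*

(a) *If $\chi:[-\rho,\rho]\to[0,1]$ is measurable and $|\chi(v)-t-v|\le\eta\rho$, then*

$$\Big|\int W_n(\chi(v))\,\mu_{h,\delta}(dv)-\Delta_n(t,h,\delta)\Big|\le C\sqrt{\eta L}\,\sigma+2n^{-4}.$$

*In particular, $|\Delta_n(t,h,\delta)|\le C\sqrt L\,\sigma+2n^{-4}$.*

(b) *Let $|\delta|\ge1/n$, $\rho\le w(t)/2$ and $h'=rh$. If $r-1$, $\delta'/\delta-1$ and $(t'-t)/\rho$ are $O(L^{-3})$, then*

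$$\Delta_n(t',h',\delta')=\Delta_n(t,h,\delta)+O(\sigma/L),\qquad \sigma(h',\delta')=\sigma\,(1+O(1/L)).$$

*Proof.* For (a), combine (2.2), the bound on the total variation of $\mu_{h,\delta}$, and (2.5). The particular case is $\chi\equiv t$.

In (b) we have $\sigma\ge c/n$, so terms of order $n^{-4}$ can be ignored. Part (a) with $\chi(v)=t'+rv$ gives $\Delta_n(t',rh,r\delta)=\Delta_n(t,h,\delta)+O(\sigma/L)$. By (2.6), $\sigma(h',\delta'-r\delta)=O(L^{-3/2}\sigma)$. So (2.3) and (a) show that replacing $r\delta$ by $\delta'$ costs a further $O(\sigma/L)$. The claim about $\sigma$ follows from homogeneity and subadditivity. ∎

*Proof of Theorem 2.1.* For a large integer $m$ put $\eta=(\log m)^{-3}$. Let $\mathcal G_m$ be the set of triples $(t',h',\delta')$ such that:

- $h'$ and $|\delta'|$ are integer powers of $1+\eta$ lying in $[m^{-6},1]$;
- $t'\in(0,1)$ is an integer multiple of $\eta\rho'$, where $\rho'=h'+|\delta'|$;
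- $\rho'\le2w(t')(\log m)^{-A}$.

There are $O((\log m)^8)$ pairs $(h',\delta')$, and the size of $\mathcal G_m$ is polynomial in $m$. Write $\sigma'$ and $\Lambda'$ for the quantities attached to a grid triple.

Let $m/2\le n\le m$ and let $(t,h,\delta)$ be as in the theorem. Replacing $h$ by $\max(h,m^{-5})$ changes $\Delta_n$ by $O(n^{-2})$ and $\sigma^2$ by at most $2m^{-5}$. Now round to the grid and use Lemma 2.1(b). We obtain a triple in $\mathcal G_m$ with $|t'-t|\le\eta\rho'$ and

$$\Delta_n(t',h',\delta')=\Delta_n(t,h,\delta)+O(\sigma/L),\qquad \sigma'=\sigma(1+O(1/L)),\qquad \Lambda'=\Lambda+O(1).\tag{2.7}$$

The first relation remains true if both $t$ and $t'$ are replaced by any one point $s$ with $|s-t|\le w(t)/L$. Note also that $\Lambda\le L$.

(a) For a fixed triple, $\sqrt n\,\Delta_n$ is a Gaussian random walk in $n$. By Lévy's inequality,

$$\mathbf P\Big\{\max_{n\le m}n\Delta_n^2(t',h',\delta')>m\sigma'^2(2\Lambda'+30\log\log m)\Big\}\le\frac{4\rho'}{w(t')}(\log m)^{-15}.$$

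For fixed $(h',\delta')$, the sum of $\rho'/w(t')$ over $t'$ is $O(\eta^{-1}\log m)=O((\log m)^4)$. The union of these events over $\mathcal G_m$ therefore has probability $O((\log m)^{-3})$. This is summable along $m(l)=\lfloor e^{\sqrt l}\rfloor$. For $m(l-1)<n\le m(l)$ we have $m(l)/n=1+O(1/L)$. The Borel–Cantelli lemma and (2.7) now give $\Delta_n^2(t,h,\delta)\le\sigma^2(2\Lambda+30\log L+O(1))$, which proves (a).

(b) Take $m=n$, and fix a triple in $\mathcal G_n$ and a sign. Put

$$s_j=t'\pm3j\rho',\qquad 1\le j\le K=\lfloor w(t')/(6\rho'L^p)\rfloor.$$

The variables $\Delta_n(s_j,h',\delta')/\sigma'$ are independent and standard normal, since they depend on increments of $W_n$ over disjoint intervals. Let $z^2=2\Lambda'-(2p+8)\log L$, so that $1\le z^2\le CL$. Each variable exceeds $z$ with probability at least $cL^{-1/2}L^{p+4}\rho'/w(t')$. Hence none of them does with probability at most $\exp(-cL^{7/2})$.

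This bound is summable over triples, signs and $n$. All the $s_j$ lie in the interval required in (b), so (2.7) completes the proof. ∎

## 3. The main results

We first consider densities that die out at the ends of their support.

**Condition 3.1.** *The density $f$ is positive and differentiable on an interval $(a,b)$, $-\infty\le a<b\le\infty$, and vanishes elsewhere. It is nondecreasing near $a$ and nonincreasing near $b$. On $(a,b)$,*

$$F(1-F)|f'|\le Cf^2,\qquad f\le C\,[F(1-F)]^{3/4}.\tag{3.1}$$

**Condition 3.2.** *One of the following holds:*

(i) *$\bar\lambda_n=n^{-\alpha}$ for some $1/3<\alpha<1/2$;*

(ii) *$\bar\lambda_n=n^{-1/4}\log n$, and $f$ is twice differentiable on $(a,b)$ with $[F(1-F)]^2|f''|\le Cf^3$.*

The monotonicity and the first inequality in (3.1) are the conditions of Csörgő and Révész [5]. The second inequality keeps the smoothing bias small in the tails. The normal, logistic and Student densities satisfy Conditions 3.1 and 3.2(ii).

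With $\sigma$ as in (2.4), define

$$\ell_{n,\lambda}(t)=\log^+\min\Big\{\sqrt{nw(t)},\ \frac{w(t)}{\lambda g(t)}\Big\},$$

$$M_{n,\lambda}(J)=\sup_{t\in J}\sqrt{2\ell_{n,\lambda}(t)}\ \sigma\big(\lambda g(t),\ \hat F_{n,\lambda}(Q(t))-t\big).\tag{3.2}$$

**Theorem 3.1.** *Assume Conditions 2.1, 3.1 and 3.2. Let $J\subset(0,1)$ be a nondegenerate interval, possibly $(0,1)$ itself. Then, almost surely,*

$$\sup_{0<\lambda\le\bar\lambda_n}\left|\frac{\|\hat R_{n,\lambda}\|_J}{M_{n,\lambda}(J)}-1\right|=O\Big(\frac{\log\log n}{\log n}\Big).\tag{3.3}$$

*If $J$ is compact, the assumptions on $f$ may be replaced by the following: on an open interval containing $Q(J)$, $f$ is positive and has a bounded derivative, and in case* (ii) *a bounded second derivative.*

*Proof.* We drop the indices $n,\lambda$ from $\hat F,\hat Z,\hat R,\ell$ and $M$. All bounds are uniform in $0<\lambda\le\bar\lambda_n$. The symbol $\varepsilon_n$ stands for a bound of the form $Cn^{-c}$, so it absorbs powers of $L$.

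Put $\tau=n^{-9/10}$ and $T_n=[\tau,1-\tau]$. For $t\in T_n$ write $x=Q(t)$, $w=w(t)$, $g=g(t)$, and

$$h=\lambda g,\qquad \beta=\frac hw,\qquad N=nw,\qquad q=\sqrt{\frac wn},\qquad \delta=t-\hat F(x),\qquad V=\sigma(h,q).$$

Then $N\ge n^{1/10}/2$ and $q/w=N^{-1/2}$. By (3.1), $\beta\le C\lambda w^{-1/4}$. Thus

$$\beta\le CN^{-\alpha}\ \text{ in case (i)},\qquad \beta\le CN^{-1/4}L\ \text{ in both cases}.\tag{3.4}$$

It follows that $cL\le\ell(t)\le L/2$ and, by (2.5), that

$$V\asymp n^{-1/2}(\beta+N^{-1/2})^{-1/2},\qquad cn^{-1/2}N^{1/8}L^{-1/2}\le V\le\sqrt q.\tag{3.5}$$

In particular $n^{-1/2}\le\varepsilon_nV$. Two lemmas reduce the problem to Theorem 2.1.

**Lemma 3.1.** *The following hold uniformly in $t\in T_n$.*

(a) *$|\delta|\le CqL^2$, and $\hat Z(x)=\alpha_n(t)+O((\sqrt n\lambda^2+\varepsilon_n)\sqrt w)$.*

(b) *If $|s-t|\le\eta w$ and $\eta\le c$, then $g(s)/g(t)=1+O(\eta)$ and*

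$$\hat Z(Q(s))-\hat Z(Q(t))=W_n(s)-W_n(t)+O\big((\eta L^2+\varepsilon_n)\sqrt w\big).$$

(c) *$\hat R(t)=-\Delta_n(t,h,\delta)+O(\varepsilon_nV)$.*

*Proof.* By (3.1), $|(\log g)'(s)|\le C/w(s)$. Also $w(s)\asymp w$ for $|s-t|\le w/2$. This proves the first claim in (b). It also provides $c_0>0$ such that $H(v)=F(x+v/g)$ satisfies, for $|v|\le2c_0w$,

$$H(0)=t,\quad H'(0)=1,\quad \tfrac12\le H'\le2,\quad |H''|\le C/w,$$

and $|H'''|\le C/w^2$ in case (ii).

Let $\bar H(v)=\int H(v-hu)k(u)\,du$ for $|v|\le c_0w$. Put $j=1$ in case (i) and $j=2$ in case (ii). Since $k$ has mean zero, Taylor's formula gives

$$|\bar H-H|\le Cw\beta^2,\qquad |\bar H'-H'|\le C\beta^j.\tag{3.6}$$

As $\hat F(z)=\int F_n(z-\lambda u)k(u)\,du$, we have the identity

$$\hat F(x+v/g)=\bar H(v)+n^{-1/2}\int\alpha_n(H(v-hu))k(u)\,du.\tag{3.7}$$

Both $\sqrt{hL}$ and $n^{-1/2}L^2$ are at most $\varepsilon_n\sqrt w$. So (2.1) and (2.2) yield

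$$\hat Z(x+v/g)=B_n(H(v))+\sqrt n(\bar H-H)(v)+O(\varepsilon_n\sqrt w).\tag{3.8}$$

The first term on the right is $O(\sqrt{wL})$, by (2.2) and $B_n(0)=B_n(1)=0$. The second is $O(\sqrt n\lambda^2\sqrt w)=O(L^2\sqrt w)$. This proves (a). It also shows that $\hat F(x+v/g)=H(v)+O(qL^2)$ for $|v|\le c_0w$.

For (b), write $s=H(v)$ with $|v|\le2\eta w$, and subtract (3.8) at $0$ from (3.8) at $v$. In case (i) the bias terms are $O(\varepsilon_n\sqrt w)$ by (3.4). In case (ii) their difference is $O(\sqrt n\,\eta w\beta^2)=O(\eta L^2\sqrt w)$. Replacing $B_n$ by $W_n$ costs $O(\eta w\sqrt L)$. This proves (b).

For (c), put $d=g\cdot(\hat F^{-1}(t)-x)$, so that $\hat R(t)=\sqrt n(d-\delta)$. The estimate $\hat F(x+v/g)=H(v)+O(qL^2)$ at $v=\pm qL^3$, together with the monotonicity of $\hat F$, gives $|d|\le qL^3$. Since $\hat F$ is continuous, $\hat F(x+d/g)=t$. Hence (3.7) gives

$$\sqrt n\,\delta=\sqrt n\,[\bar H(d)-\bar H(0)]+\int\alpha_n(H(v))\,\mu_{h,d}(dv).\tag{3.9}$$

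By (3.5) and (3.6), the first term on the right differs from $\sqrt n\,d$ by at most

$$C\sqrt n\,|d|\Big(\beta^j+\frac{|d|}w\Big)\le CL^6\sqrt N\,(\beta+N^{-1/2})^{1/2}(\beta^j+N^{-1/2})\,V.$$

By (3.4), the factor multiplying $V$ is $O(L^6N^{(1-3\alpha)/2})$ in case (i) and $O(L^9N^{-1/8})$ in case (ii). So this error is $O(\varepsilon_nV)$.

In the integral in (3.9) we make three replacements:

- $\alpha_n$ by $B_n$, at cost $O(n^{-1/2}L^2)$;
- $B_n$ by $W_n$, at cost $O(\sqrt L\,|d|)=O(n^{-1/2}L^4)$;
- $H(v)$ by $t+v$, using Lemma 2.1(a) with $\eta=C(h+|d|)/w\le\varepsilon_n$ and $\sigma(h,d)\le CL^3V$.

Each cost is $O(\varepsilon_nV)$. Therefore

$$\hat R(t)=-\Delta_n(t,h,d)+O(\varepsilon_nV).$$

Lemma 2.1(a) now gives $|\hat R(t)|\le CL^4V\le CL^4\sqrt q$. Consequently $|d-\delta|\le CL^4N^{-1/4}q\le\varepsilon_nq$. By (2.3), (2.6) and Lemma 2.1(a), we may replace $d$ by $\delta$ at cost $O(\varepsilon_nV)$. ∎

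**Lemma 3.2.** *For $t\in(0,1)\setminus T_n$ we have $|\hat F(Q(t))-t|\le2\tau$ and $|\hat R(t)|\le n^{-2/5}L^C$.*

*Proof.* Let $t<\tau$ and $y=\hat F^{-1}(t)$. The only property of $y$ that we use is $\hat F(y)=t$, so the right tail is symmetric.

By Lemma 3.1(a), $\hat F(Q(\tau))\le2\tau$ and $\hat F(Q(2\tau))>\tau$. The first inequality proves the first claim. The second gives $y\le Q(2\tau)$. Since $g$ is nondecreasing near $0$,

$$g(t)(y-Q(t))\le\int_t^{2\tau}\frac{g(t)}{g(s)}\,ds\le2\tau.$$

For the other direction, recall that $F_m(Q(s))/s$ is a reverse martingale in $s$ with mean one. Hence $\mathbf P\{\sup F_m/F\ge z\}\le1/z$. Take $m=2^l$ and $z=l^{3/2}$, and note that $F_n\le2F_{2^l}$ for $2^{l-1}<n\le2^l$. It follows that eventually $F_n\le L^2F$ everywhere. Thus $t\le F_n(y+\lambda)\le L^2F(y+\lambda)$, that is, $y\ge Q(t/L^2)-\lambda$.

By (3.1), $g(t)/g(s)\le(t/s)^C$ for $s\le t$, and $\lambda g(t)\le Cn^{-1/4}L\tau^{3/4}\le\tau$. So

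$$g(t)(Q(t)-y)\le\int_{t/L^2}^t\frac{g(t)}{g(s)}\,ds+\lambda g(t)\le\tau L^C.$$

Since $\sqrt n\,\tau=n^{-2/5}$, the lemma follows. ∎

We return to the theorem. Put $J_n=J\cap T_n$, $V^*=\sup_{J_n}V$ and $M=M(J_n)$. We first show that

$$M\ge L^{-18}V^*.\tag{3.10}$$

Given $t\in J_n$, choose a sign such that the interval between $t$ and $t\pm2w/L$ lies in $J_n$; we call this side *inward*. Apply Theorem 2.1(b) on that side with $p=1$, $A=33$, bandwidth $0$ and increment $\pm wL^{-33}$. It gives points $s$ and $s'=s\pm wL^{-33}$ of $J_n$ with $|W_n(s')-W_n(s)|\ge\sqrt wL^{-33/2}$. By Lemma 3.1(b), the increment of $\hat Z\circ Q$ between them is at least half as large. So $|\delta(\cdot)|\ge qL^{-17}$ at one of the two points. There $g$ is comparable to $g(t)$, and (2.5) gives $M\ge cL^{-17}V(t)$. This proves (3.10).

Evaluating (3.5) at a fixed point of $J$, we get $M\ge n^{-3/8}L^{-19}$. By Lemma 3.2 and (2.5), the points of $J\setminus T_n$ contribute at most $\varepsilon_nM$ to $\|\hat R\|_J$ and to $M(J)$. So for large $n$, by Lemma 3.1(c) and (3.10),

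$$M(J)=M,\qquad \|\hat R\|_J=\sup_{t\in J_n}|\Delta_n(t,h,\delta)|+O(\varepsilon_nM).\tag{3.11}$$

Call $t\in J_n$ *active* if $|\delta|>qL^{-40}$. At an inactive point, (2.6) and (3.10) give $\sigma(h,\delta)\le CL^{-2}M$. Hence both $|\Delta_n(t,h,\delta)|$ and $\sqrt{2\ell(t)}\,\sigma(h,\delta)$ are $O(M/L)$ there. At an active point, $qL^{-40}<|\delta|\le CqL^2$. So $|\delta|\ge1/n$, $\rho/w\le\varepsilon_n$, and Theorem 2.1 applies with

$$\Lambda=\ell(t)+O(\log L)=\ell(t)\big(1+O(\log L/L)\big).\tag{3.12}$$

(i) **The upper bound.** At every active point, Theorem 2.1(a) and (3.12) give

$$|\Delta_n(t,h,\delta)|\le\big(1+O(\log L/L)\big)\sqrt{2\ell(t)}\,\sigma(h,\delta).$$

With (3.11), this yields $\|\hat R\|_J\le(1+O(\log L/L))M$.

(ii) **The lower bound.** Choose $t\in J_n$ with $\sqrt{2\ell(t)}\,\sigma(h,\delta)\ge(1-1/L)M$. This point is active. Theorem 2.1(b) is uniform in its parameters, so it applies to the random triple $(t,h(t),\delta(t))$. Use it with $p=90$ on the inward side. It gives $s\in J_n$ with $|s-t|\le wL^{-90}$ and

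$$|\Delta_n(s,h(t),\delta(t))|\ge\big(1-O(\log L/L)\big)M.$$

By Lemma 3.1(b) and (2.2), $h(s)/h(t)=1+O(L^{-90})$ and $|\delta(s)-\delta(t)|\le CqL^{-44}$. Since $t$ is active, $\delta(s)/\delta(t)=1+O(L^{-4})$. Lemma 2.1(b) therefore gives

$$\Delta_n(s,h(s),\delta(s))=\Delta_n(s,h(t),\delta(t))+O(M/L).$$

With (3.11), this yields $\|\hat R\|_J\ge(1-O(\log L/L))M$, and (3.3) is proved.

If $J$ is compact, then $J_n=J$ for large $n$ and Lemma 3.2 is not needed. The remaining argument uses only (3.4) and the bounds on $H$ for $t\in J$. These follow from the local assumptions. ∎

We now turn to the distributions considered in [16].

**Condition 3.3.** *The support of $F$ is a bounded interval $[a,b]$, on which $f$ is bounded away from zero and has a bounded derivative.*

Let $[-c_-,c_+]$ be the convex hull of the support of $k$, and put

$$\kappa=\max\Big\{f(a)\big(c_--\tfrac12\mathbf E|Y|\big),\ f(b)\big(c_+-\tfrac12\mathbf E|Y|\big)\Big\}.$$

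Since $\mathbf EY^+=\mathbf EY^-=\frac12\mathbf E|Y|$, we have $\kappa>0$.

**Theorem 3.2.** *Assume Conditions 2.1 and 3.3, and let $\bar\lambda_n\to0$. With $m_n$ as in (1.1), almost surely,*

$$\sup_{0<\lambda\le\bar\lambda_n}\left|\frac{\|\hat R_{n,\lambda}\|}{\max\{m_n,\ \kappa\sqrt n\,\lambda\}}-1\right|\to0.$$

*Consequently, for every positive sequence $\lambda_n\to0$,*

$$\limsup_{n\to\infty}\gamma_n\|\hat R_{n,\lambda_n}\|=\max\Big\{2^{-1/2},\ \kappa\limsup_{n\to\infty}\gamma_n\sqrt n\,\lambda_n\Big\}\quad\text{a.s.}\tag{3.13}$$

*Thus (1.2) holds if and only if $\kappa\limsup\gamma_n\sqrt n\,\lambda_n\le2^{-1/2}$.*

*Proof.* Mogulskii [14] proved that $\liminf(\log\log n)^{1/2}\|\alpha_n\|=\pi/\sqrt8$ a.s. So $m_n\ge n^{-1/4}$ eventually. Put

$$S=m_n+\sqrt n\lambda,\qquad \lambda'=\max(\lambda,n^{-4/5}),\qquad \omega=\sqrt{\lambda'L},\qquad t_0=3\lambda'\sup f.$$

Then $\omega=o(S)$, because $\sqrt\lambda\le n^{-1/8}(n^{-1/4}+\sqrt n\lambda)$. Also $\omega/\sqrt n=o(\lambda')$. All these estimates are uniform in $\lambda$.

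By (2.1) and (2.2), the increments of $\alpha_n$ over intervals of length $O(\lambda')$ are $O(\omega)$. Since $F$ is Lipschitz, it follows that

$$\hat Z(z)=\alpha_n(F(z))+\sqrt n\,[\mathbf E\hat F(z)-F(z)]+O(\omega),\qquad z\in\mathbb R.\tag{3.14}$$

Write $x=Q(t)$ and $y=\hat F^{-1}(t)$. From $F_n(\cdot-\lambda)\le\hat F\le F_n(\cdot+\lambda)$ we get $|y-Q(u_n(t))|\le\lambda$. Hence $|y-x|\le\lambda+C\sqrt{L/n}$. Recall also that $D_n(t)=\alpha_n(t)-\alpha_n(u_n(t))+O(n^{-1/2})$.

(i) **The interior.** Let $t_0\le t\le1-t_0$. We have $\hat F(a+\lambda)\le F_n(a+2\lambda)<t_0$, and the analogous inequality holds at $b$. So $x$ and $y$ lie in $[a+\lambda,b-\lambda]$, where $\mathbf E\hat F-F=O(\lambda^2)$. Since $\hat F(y)=F(x)$, Taylor's formula and (3.14) give

$$\hat R(t)=\hat Z(x)-\hat Z(y)+O(\sqrt n(y-x)^2)=D_n(t)+O(\omega+\sqrt n\lambda^2).$$

For $t\le t_0$ we have $u_n(t)\le2t_0$, so $D_n(t)=O(\omega)$. The same holds for $t\ge1-t_0$. By (1.1), the supremum of $|\hat R|$ over $[t_0,1-t_0]$ is therefore $m_n+o(S)$.

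(ii) **The boundary.** Let $0<t\le t_0$. Then $x$ and $y$ lie in $[a-c_-\lambda,a+C\lambda']$, so $\hat R(t)=O(\sqrt n\lambda')$. If $\lambda\le n^{-4/5}$, both this quantity and $\sqrt n\lambda$ are $o(S)$.

Suppose that $\lambda>n^{-4/5}$. Let $\Gamma(v)=\mathbf E(v-Y)^+$, so that $\Gamma'=G$. This function is a homeomorphism from $[-c_-,\infty)$ onto $[0,\infty)$. It satisfies $\Gamma(v)\ge v$, with equality for $v\ge1$. By (3.14), uniformly for bounded $v$,

$$\hat F(a+\lambda v)/\lambda=f(a)\Gamma(v)+o(1).$$

Write $x=a+\lambda u$ and $y=a+\lambda v$. Then $t/\lambda=f(a)u+o(1)$. The equation $\hat F(y)=t$ and the uniform continuity of $\Gamma^{-1}$ give $v=\Gamma^{-1}(u)+o(1)$. Hence

$$\frac{\hat R(t)}{\sqrt n\,\lambda}=-f(a)\psi(u)+o(1),\qquad \psi(u)=2u-\Gamma(u)-\Gamma^{-1}(u).$$

Since $\Gamma^{-1}(u)\le u$, for $u>0$ we have

$$\psi'(u)=2-G(u)-\frac1{G(\Gamma^{-1}(u))}\le2-G(u)-\frac1{G(u)}\le0.$$

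Moreover $\psi(u)=0$ for $u\ge1$. So $|\psi|$ is largest at $0$, where it equals $c_--\frac12\mathbf E|Y|$.

In both cases, therefore, the supremum of $|\hat R|$ over $(0,t_0]$ is $f(a)(c_--\frac12\mathbf E|Y|)\sqrt n\lambda+o(S)$. The right end is symmetric, and the first assertion follows. Finally, $\gamma_nm_n=(\|\alpha_n\|/\theta_n)^{1/2}$ has upper limit $2^{-1/2}$ by the Chung–Smirnov law. This gives (3.13). ∎

**Remark 1.** Take $F$ uniform on $[0,1]$, $k$ uniform on $[-1,1]$ and $\lambda_n=n^{-2/3}$. All the hypotheses of [16, Theorem 3.1] hold. Yet $\|\hat R_{n,\lambda_n}\|\sim\frac34n^{-1/6}$ a.s., so the upper limit in (1.2) is infinite. The uniform bias bound $O(\lambda_n^2)$ in [16, (2.7)] fails within distance $\lambda_n$ of a jump of $f$, and the condition $\inf g>0$ forces such jumps.

**Remark 2.** On the full interval $(0,1)$ the two theorems do not cover every density. For example, one that vanishes like $(x-a)^r$ with $0<r<3$ satisfies neither Condition 3.1 nor Condition 3.3. The statement for compact $J$ still applies to it.

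## 4. Applications

In this section Conditions 2.1 and 3.1 are in force, and the bandwidths $\lambda_n>0$ may depend on the data. We use three known laws of the iterated logarithm.

- Finkelstein [9]: a.s., $\alpha_n/\theta_n$ is relatively compact in the supremum norm. Its limit set consists of the absolutely continuous $\phi$ with $\phi(0)=\phi(1)=0$ and $\int_0^1\phi'^2\le1$. The maximum of $|\phi(t)|$ over this set is $\sqrt{w(t)}$.
- Csáki [3]: for $0<\epsilon<1$, a.s. $\limsup\theta_n^{-1}\|\alpha_n/\sqrt w\|_{[n^{-\epsilon},1-n^{-\epsilon}]}=\sqrt2$.
- Mason [13]: let $t_n\downarrow0$, $nt_n\uparrow$ and $nt_n/\log\log n\to\infty$. Then a.s. $\alpha_n(t_n\,\cdot)/(\theta_n\sqrt{t_n})$ is relatively compact on each $[0,K]$. Its limit set consists of the absolutely continuous $\phi$ with $\phi(0)=0$ and $\int_0^K\phi'^2\le1$. The maximum of $|\phi(s)|$ over this set is $\sqrt s$.

By (3.11), the supremum defining $M$ may be restricted to $T_n$.

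(i) **The threshold for Kiefer's constant.** *If $\sqrt n\lambda_n/\theta_n\to\zeta\in[0,\infty)$ a.s., then*

$$\limsup_{n\to\infty}\gamma_n\|\hat R_{n,\lambda_n}\|=\sup_{0<t<1}\sigma\big(\zeta g(t),\sqrt{w(t)}\big)\quad\text{a.s.}\tag{4.1}$$

*The right side equals $2^{-1/2}$ if $\zeta=0$ and is strictly smaller if $\zeta>0$.*

*Proof.* Apply Theorem 3.1 in case (i). By homogeneity,

$$\gamma_nM=\sup_{t\in T_n}\sqrt{2\ell(t)/L}\ \sigma\big(\sqrt n\lambda_ng(t)/\theta_n,\ \hat Z(Q(t))/\theta_n\big).$$

Here $2\ell/L\le1$, and $2\ell/L\to1$ locally uniformly. By Lemma 3.1(a), $\hat Z\circ Q=\alpha_n+o(1)$ on $T_n$. Take any subsequence along which $\alpha_n/\theta_n\to\phi$. The bound $\sigma(h,\delta)\le\sqrt{|\delta|}$ controls the ends of the interval, so $\gamma_nM\to\sup_t\sigma(\zeta g(t),\phi(t))$ along it. Finkelstein's theorem gives (4.1).

The supremum in (4.1) is attained at an interior point. By (2.4), $\sigma^2(h,\delta)<|\delta|$ when $h>0$ and $\delta\ne0$. This proves the last assertion. ∎

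For the logistic law ($g=w$) and the uniform kernel, the square of the constant in (4.1) is $\frac12-\frac\zeta6$ for $\zeta\le1$ and $\frac1{2\zeta}-\frac1{6\zeta^2}$ for $\zeta\ge1$.

(ii) **Convergence in distribution.** *If $\sqrt n\lambda_n\to\zeta\in[0,\infty)$ in probability and $B$ is a Brownian bridge, then*

$$n^{1/4}(\log n)^{-1/2}\|\hat R_{n,\lambda_n}\|\xrightarrow{d}\sup_{0<t<1}\sigma\big(\zeta g(t),B(t)\big).$$

*Proof.* Repeat the preceding argument with $1$ in place of $\theta_n$ and Donsker's theorem in place of Finkelstein's. ∎

This limit is in the spirit of the results of Csörgő and Horváth [4].

In the remaining two items, $f$ also satisfies Condition 3.2(ii), and $\lambda_n\sim\lambda_0n^{-\alpha}$ a.s. with constants $\lambda_0>0$ and $1/4\le\alpha<1/2$. Lemma 3.1(a) then gives

$$\hat Z\circ Q=\alpha_n+O(\sqrt w)\quad\text{on }T_n.\tag{4.2}$$

(iii) **Light and exponential tails.** *If $g(t)/w(t)\to r\in(0,\infty]$ as $w(t)\to0$, then a.s.*

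$$\limsup_{n\to\infty}\frac{\sqrt{n\lambda_n}\ \|\hat R_{n,\lambda_n}\|}{\theta_n\sqrt{2\log(1/\lambda_n)}}=\|k\|_2\max\Big\{\sup_{0<t<1}\sqrt{\frac{w(t)}{g(t)}},\ \sqrt{\frac2r}\Big\}.\tag{4.3}$$

*Proof.* Since $w/g$ is bounded, $\ell\le\log(1/\lambda_n)+O(1)$. By (2.5), (3.3) and (4.2), the left side of (4.3) is at most

$$\|k\|_2\limsup\theta_n^{-1}\|\alpha_n/\sqrt g\|_{T_n}.$$

Use Finkelstein's theorem on $\{w\ge\eta\}$ and Csáki's on $T_n\cap\{w<\eta\}$. Letting $\eta\to0$ gives the upper bound.

At a fixed $t$ we have $\delta/h\to0$ and $\ell\sim\log(1/\lambda_n)$. The last relation in (2.5) then gives the lower bound $\|k\|_2\sqrt{w(t)/g(t)}$.

If $r<\infty$, then $g\asymp w$. The same two limits now hold uniformly on $[n^{-\epsilon},1-n^{-\epsilon}]$ for $0<\epsilon<1-2\alpha$. On this interval the upper limit of $\theta_n^{-1}\sup|\alpha_n|/\sqrt w$ is $\sqrt2$, while on $\{w\ge\eta\}$ it is at most $1$. So the value $\sqrt2$ comes from $\{w<\eta\}$, for every $\eta>0$. This gives the lower bound $\|k\|_2\sqrt{2/r}$. ∎

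For the normal law $r=\infty$. For the logistic law the constant in (4.3) is $\sqrt2\,\|k\|_2$, and it comes from the tails.

(iv) **Power tails.** *Suppose that $g(t)\sim c_1w(t)^\nu$ as $w(t)\to0$, where $c_1>0$ and $\nu>1$. Put*

$$t_n=\Big(\frac{\theta_nn^{\alpha-1/2}}{c_1\lambda_0}\Big)^{2/(2\nu-1)},\qquad v_n=\theta_n\sqrt{t_n/n}.$$

*Then a.s.*

$$\limsup_{n\to\infty}\frac{\|\hat R_{n,\lambda_n}\|}{\sqrt{v_n\log(nt_n)}}=\sup_{s>0}\sigma\big(s^\nu,\sqrt s\big)\in(0,\infty).\tag{4.4}$$

*Proof.* The definitions give $c_1\lambda_nt_n^\nu\sim v_n$ and $\log(nt_n)\asymp L$. For $t\in T_n$ with $w(t)=st_n$ we have $h\asymp v_ns^\nu$. By Csáki's theorem and (4.2), $|\delta|\le2v_n\sqrt s$. So (2.5) gives

$$\sqrt{2\ell(t)}\,\sigma(h,\delta)\le C\sqrt{v_n\log(nt_n)}\,\min\{s^{1/4},s^{(1-\nu)/2}\}.$$

The last factor is arbitrarily small outside $1/K\le s\le K$ when $K$ is large.

Now let $t=st_n$, with $s$ in a compact subset of $(0,\infty)$. Then $2\ell(t)\sim\log(nt_n)$ and $h\sim v_ns^\nu$. By homogeneity and (4.2), uniformly in such $s$,

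$$\frac{\sqrt{2\ell(t)}\,\sigma(h,\delta)}{\sqrt{v_n\log(nt_n)}}=\sigma\Big(s^\nu,\frac{\alpha_n(st_n)}{\theta_n\sqrt{t_n}}\Big)+o(1).$$

The sequence $t_n$ eventually satisfies Mason's conditions, and the right tail is symmetric. Apply Mason's theorem and (3.3), and let $K\to\infty$. ∎

Up to logarithms, the normalization in (4.4) is $n^{-1/4-(1-2\alpha)/(8\nu-4)}$. It exceeds the order $n^{-(1-\alpha)/2}$ in (4.3) by a power of $n$. Student's law with $m$ degrees of freedom has $\nu=1+1/m$. Taking $m=1$ and $\alpha=1/3$ gives the exponent $-5/18$ quoted in the Introduction.
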